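# Almost Sure Solvability of Kansa's Collocation Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Kansa's method solves a linear boundary value problem by collocating radial basis functions whose centers are the collocation nodes. Its matrix can be singular, but this is hardly ever observed. That singularity has probability zero has so far been proved only for the Poisson equation with Dirichlet data. We settle the question for scalar linear equations with arbitrary measurable coefficients, on arbitrary domains, with general boundary conditions and with or without appended polynomials. The kernel may be a Gaussian, a generalized multiquadric, a polyharmonic spline or a Matérn function.

For second-order equations with enough interior nodes, the matrix is invertible for almost all positions of these nodes if and only if one evident obstruction, which does not involve them, is absent. For Gaussians we also need the diagonal entries of the interior rows to be nonzero. For equations of any order and type, the same criterion holds for every second number of nodes. The proof adapts the argument by which Nguyen and Hein showed that a wide layer of a neural network has features of full rank.

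## 1. Introduction

Unsymmetric collocation (Kansa, 1990) is one of the most widely used meshless methods for partial differential equations. One scatters nodes in the domain and on its boundary and places a radial function at each node. The equation is imposed at the interior nodes and the boundary condition at the others. This gives a square linear system.

Whether this system can be solved is a long-standing question. Hon and Schaback (2001) found nodes for which it is singular, and observed that such configurations appear to be rare. Conditions on the nodes that guarantee invertibility are listed as an open problem by Fasshauer (2007). The available theory mostly modifies the method, by selecting the centers separately from the nodes (Ling et al., 2006) or by oversampling (Cheung et al., 2018).

For the unmodified method, the natural form of the question is whether the singular configurations form a null set. Recent papers prove this for the Dirichlet problem of the Poisson equation (Dell'Accio et al., 2024; Cavoretto et al., 2024; Sommariva and Vianello, 2024). To our knowledge, variable coefficients and mixed boundary conditions have been reached only by detaching the centers from the nodes (Mohammadi et al., 2024; 2025).

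In this paper we answer the question with the centers at the nodes. We start from an argument of Nguyen and Hein (2017, Lemmas 4.3 and 4.4) about a network layer with about as many units as training points. A minor of its feature matrix is analytic in the weights, so it is nonzero almost everywhere once it is nonzero somewhere. They find such a point by moving the weights until a single permutation survives in the Leibniz expansion.

A Kansa matrix is a feature matrix of this kind, with two complications. The coefficients of the equation destroy analyticity. Moreover, the weights are tied to the data, so that moving a node changes a row and a column together.

We restore analyticity by showing that a counterexample with measurable coefficients would yield one whose coefficients continue analytically. We then carry the nodes around the complex branch loci of the kernel until only two permutations survive, namely the two orientations of one cycle. These can cancel only through a hidden skew-symmetry, which we exclude.

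## 2. Kansa Matrices and Radial Kernels

Let $\Omega\subseteq\mathbb R^d$ be open and nonempty, and let
$$L=\sum_{|\alpha|\le m}c_\alpha(x)\,\partial^\alpha$$
have real measurable coefficients. We write $L_x$ for the constant-coefficient operator obtained by freezing them at $x$. The *principal part* of $L_x$ consists of its terms of order $m$.

We fix distinct boundary nodes $y_1,\dots,y_M\in\partial\Omega$. The boundary condition at $y_l$ is given by a real constant-coefficient operator $B_l$ of order at most $m$. This includes Dirichlet, Neumann, Robin and mixed conditions. We also fix a space $\Pi$ of polynomials with basis $p_1,\dots,p_Q$, possibly $\Pi=\{0\}$.

Given interior nodes $x_1,\dots,x_N\in\Omega$ and a kernel $\phi$, the method looks for
$$u=\sum_{j}\lambda_j\phi(\cdot-x_j)+\sum_{l}\mu_l\phi(\cdot-y_l)+p,\qquad p\in\Pi,$$
with prescribed values $Lu(x_i)$ and $B_hu(y_h)$, subject to $\sum_j\lambda_jp_k(x_j)+\sum_l\mu_lp_k(y_l)=0$ for all $k$. The matrix of this system is
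$$K_N=\begin{pmatrix}
(L_{x_i}\phi)(x_i-x_j)&(L_{x_i}\phi)(x_i-y_l)&Lp_k(x_i)\\
(B_h\phi)(y_h-x_j)&(B_h\phi)(y_h-y_l)&B_hp_k(y_h)\\
p_k(x_j)&p_k(y_l)&0
\end{pmatrix}.$$

The lower right four blocks form the *boundary block* $K_0$. It depends neither on $L$ nor on the interior nodes. We put
$$r=\dim\ker K_0\le M+Q .$$
Each nonzero vector $(\mu,p)\in\ker K_0$ defines a *boundary mode* $u_0=\sum_l\mu_l\phi(\cdot-y_l)+p$.

We consider three families of kernels, and attach to each kernel a companion $\phi^\sharp$.

* **(G)** Gaussians: $\phi(z)=e^{-\varepsilon^2|z|^2}$ with $\varepsilon>0$. Here $\phi^\sharp=\phi$.
* **(MQ)** Generalized multiquadrics: $\phi(z)=(\kappa+|z|^2)^\beta$ with $\kappa>0$ and $\beta\in\mathbb R\setminus\mathbb Z$. Here $\phi^\sharp=\phi$.
* **(S)** Kernels of finite smoothness, for $d\ge2$. Let $\gamma>m$, let $h_0,h$ be real entire functions with $h(0)\neq0$, and put $\phi^\sharp(z)=|z|^\gamma h(|z|^2)$. Then
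$$\phi(z)=\begin{cases}h_0(|z|^2)+\phi^\sharp(z),&\gamma\notin2\mathbb Z,\\ h_0(|z|^2)+\phi^\sharp(z)\log|z|,&\gamma\in2\mathbb Z.\end{cases}$$

Family (S) contains the radial powers and the thin-plate splines. By the series of the modified Bessel functions it also contains the Matérn kernels of order $\nu$, with $\gamma=2\nu$. The condition $\gamma>m$ makes $\phi$ of class $C^m$, so that $K_N$ is defined. Negative integer exponents $\beta$ are treated in Section 5.

## 3. Main Result

We recall what is known, and then state and discuss the theorem. Its proof is given in Section 4.

### 3.1 Previous Work

In our notation the closest results read as follows.

**Theorem 3.1** (Cavoretto et al., 2024; Sommariva and Vianello, 2024). *Let $d\ge2$, $L=\Delta$, $B_l=1$ for all $l$, and $\Pi=\{0\}$. Let $\phi$ be the multiquadric, a generalized inverse multiquadric, a Gaussian or a sufficiently smooth Matérn kernel. If the interior nodes are drawn independently from a density, then $K_N$ is almost surely invertible.*

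Dell'Accio et al. (2024) prove the analogue for thin-plate splines on planar domains with analytic boundary, with random boundary nodes. These papers already use the analyticity of the determinant in a node. They show that it is not identically zero by means of the singularities of the kernel or its decay. In particular, the use of the complex singularities of the multiquadric is due to Cavoretto et al.

With variable coefficients, an induction that adds one node at a time cannot work. Example 3.7(b) gives an invertible matrix that becomes singular wherever the next node is placed.

### 3.2 Main Theorem and Discussion

**Assumptions 3.2.**
1. The kernel belongs to (G), (MQ) or (S).
2. $B_l\phi^\sharp\not\equiv0$ for every $l$, and $L_x\phi^\sharp\not\equiv0$ for almost every $x\in\Omega$.

The second assumption asks for little more than that the operators are nonzero.

**Lemma 3.3.** *Let $D\ne0$ have real constant coefficients and exact order $j\le m$, and let $D_j$ be its part of order $j$. For (G) and (MQ) we have $D\phi^\sharp\not\equiv0$. For (S), if $j\le2$ or $D$ is elliptic, then $D_j|z|^\gamma\not\equiv0$ and $D\phi^\sharp\not\equiv0$.*

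**Proof.** Write $D_j=\sigma(\partial)$. For (G), $D\phi/\phi$ is a polynomial with leading part $\sigma(-2\varepsilon^2z)$.

For (MQ), put $q(z)=\kappa+z\cdot z$. Then $q^{j-\beta}D\phi$ is a polynomial, and
$$q^{j-\beta}D\phi=\beta(\beta-1)\cdots(\beta-j+1)\,\sigma(2z)\quad\text{on }\{z\in\mathbb C^d:q(z)=0\}.\tag{1}$$
A homogeneous polynomial that vanishes on this quadric vanishes wherever $z\cdot z\neq0$, and hence is zero.

For (S) and $v\neq0$ we have, as $\tau\downarrow0$,
$$D\phi^\sharp(\tau v)=\tau^{\gamma-j}\big(h(0)\,(D_j|\cdot|^\gamma)(v)+O(\tau)\big).\tag{2}$$
So it suffices to treat $D_j|z|^\gamma$. The cases $j\le1$ are clear. If $\sigma(z)=z^TAz$ with $A$ symmetric, then
$$D_2|z|^\gamma=\gamma|z|^{\gamma-4}\,z^T\big((\gamma-2)A+(\operatorname{tr}A)I\big)z .$$
If this vanishes, taking traces gives $\operatorname{tr}A=0$, and then $A=0$.

If $D$ is elliptic, then $j$ is even and the average of $D_j$ over all rotations is a nonzero multiple of $\Delta^{j/2}$. This operator does not annihilate $|z|^\gamma$, because $\gamma>j$. ∎

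Skew-symmetric matrices of odd size are singular. The next condition excludes this phenomenon.

**Definition 3.4.** The operator $L$ is *regular at $x$* if
* for (G): $(L_x\phi)(0)\neq0$;
* for (MQ): $(L_x\phi)(0)\ne0$, or $m$ is even and the principal part of $L_x$ is nonzero;
* for (S): $m$ is even and the principal part of $L_x$ does not annihilate $|z|^\gamma$.

Regularity is an open condition on the vector $(c_\alpha(x))_\alpha$. For (MQ) and (S), every operator of exact order two is regular, whatever its type, and so is every elliptic operator of even order. For (G), an operator $\sum A_{ij}\partial_i\partial_j+b\cdot\nabla+c_0$ is regular exactly where $c_0\neq2\varepsilon^2\operatorname{tr}A$.

**Theorem 3.5.** *Let Assumptions 3.2 hold and let $N\ge r+3$. Suppose that $L$ is regular almost everywhere, or that $N-r$ is even. Then $K_N$ is invertible for almost every $(x_1,\dots,x_N)\in\Omega^N$ if and only if*

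> **(U)** *every boundary mode $u_0$ satisfies $Lu_0\neq0$ almost everywhere in $\Omega$.*

The exceptional set is Lebesgue-null. The theorem therefore applies whenever the interior nodes have a joint density, for instance to an arbitrarily small random perturbation of a grid. The shape parameter and the boundary nodes are fixed. Condition (U) can be verified in the standard situations.

**Corollary 3.6.** *Let Assumptions 3.2 hold and let $L$ be regular almost everywhere.*

1. *If $K_0$ is invertible, then $K_N$ is invertible almost everywhere for every $N\ge3$.*

*Suppose instead that no nonzero $p\in\Pi$ satisfies both $Lp=0$ in $\Omega$ and $B_lp(y_l)=0$ for all $l$. This is automatic if $\Pi=\{0\}$. Then $K_N$ is invertible almost everywhere for every $N\geq r+3$ in each of the following cases.*

2. *$L$ has constant coefficients.*
3. *The coefficients are analytic on a connected open set $O\supseteq\overline\Omega$, $L$ is elliptic on $O$, and $\phi$ belongs to (S).*
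4. *The coefficients are analytic on such a set $O$, $\phi$ belongs to (G) or (MQ), and $(L_y\phi)(0)\ne0$ for $y\in\partial\Omega$. In addition, the nodes $y_l$ and the differences $y_l-y_k$, $l\ne k$, avoid a certain finite set that depends only on $L$ and $\phi$.*

For Dirichlet conditions $K_0$ is the interpolation matrix of the boundary nodes. With $\Pi=\{0\}$ it is invertible for Gaussians, Matérn kernels and multiquadrics with $\beta<1$. It is also invertible for a conditionally positive definite kernel with its usual polynomial space, if the boundary nodes are unisolvent for that space (Micchelli, 1986; Wendland, 2005).

Thus Kansa's original multiquadric method is almost surely solvable for the Dirichlet problem of every linear second-order equation, as soon as $N\geq3$. No continuity of the coefficients or of the boundary is needed. Parts 2 to 4 allow general boundary conditions. The restriction on the nodes in part 4 holds almost surely if they are drawn independently from distributions without atoms.

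Some lower bound on $N$ is necessary. A new node raises the rank by at most two, so $K_N$ is always singular for $N<r$. The following examples show that the other hypotheses cannot simply be omitted.

**Example 3.7.** Let $\phi(z)=e^{-|z|^2}$ and $\Pi=\{0\}$.

(a) *Condition (U) can fail.* Take one Neumann node $y_1=0$ and $L=\Delta+2d-4|x|^2$. Then $L$ is regular for $x\neq0$, but $\phi$ is a boundary mode and $L\phi=0$.

(b) *The theorem is false for $N=r+1$.* Take one Dirichlet node $y_1=0$, so that $r=0$, and $L=\Delta+c_0(x)$. Then
$$\det K_1=(c_0(x_1)-2d)(1-e^{-2|x_1|^2})-4|x_1|^2e^{-2|x_1|^2}.$$
This vanishes identically for the regular operator with $c_0(x)=2d+4|x|^2/(e^{2|x|^2}-1)$.

(c) *Regularity matters even for elliptic operators.* Take $M=0$ and $L=\Delta+4x\cdot\nabla+2d$. Then $(L_x\phi)(x-y)=4(|y|^2-|x|^2)\phi(x-y)$. So $K_N$ is skew-symmetric, and singular for all odd $N$.

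## 4. Proof of Main Result

We use $r$ interior nodes to remove the null space of $K_0$, and take the Schur complement on the remaining $n=N-r$ nodes. If its determinant vanishes on a set of positive measure, we replace $L$ by operators with analytic coefficients for which it vanishes identically. From this identity we extract the two permutations that traverse a given cycle. Finally we show that they cannot cancel.

We use throughout that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere (Mityagin, 2015).

**An algebra of coefficients.** For (MQ) put $q(z)=\kappa+z\cdot z$ and $g(t)=t^\beta$. For (S) put $q(z)=z\cdot z$, and let $g(t)=t^{\gamma/2}$ or $g(t)=\log t$ according to the two cases. Let $\mathcal R$ be the real algebra generated by the real entire functions on $\mathbb R^d$ and by
$$1/q(\cdot-y),\qquad g(q(\cdot-y)),\qquad y\in\mathbb R^d .$$
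For (G), let $\mathcal R$ be generated by the polynomials and the translates of $\phi$.

In all cases $\mathcal R$ is closed under differentiation and contains the polynomials and the translates of $\phi$ and $\phi^\sharp$. Each element is written with finitely many *centers* $y$. It is analytic on $\mathbb R^d$, except possibly at its centers in case (S), where $d\geq 2$. Hence a nonzero element of $\mathcal R$ is nonzero almost everywhere.

For (G) and (MQ) let $X_n=(\mathbb R^d)^n$. For (S) let $X_n$ consist of the $n$-tuples of distinct points that avoid the finitely many centers in use. The set $X_n$ is open, connected and of full measure.

Fix finitely many functions $u_k,w_k\in\mathcal R$. For an operator $D$ of order at most $m$ with variable coefficients, define
$$S_D(x,y)=(D_x\phi)(x-y)-\sum_k (Du_k)(x)\,w_k(y),\qquad P_D(x,y)=(D_x\phi^\sharp)(x-y).\tag{3}$$
The core of the proof is the following statement.

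**Proposition 4.1.** *Let Assumptions 3.2 hold and let $n\ge3$. If $n$ is even or $L$ is regular almost everywhere, then $\det[S_L(x_i,x_j)]_{i,j\le n}\ne0$ almost everywhere in $\Omega^n$.*

We first deal with the rough coefficients. Write $c=(c_\alpha)_\alpha:\Omega\to\mathbb R^J$.

**Lemma 4.2.** *Up to a null set, $\Omega$ is a countable disjoint union of sets $E$ of positive measure with the following property. There are $e_1,\dots,e_\ell\in\mathcal R^J$ and measurable $t_1,\dots,t_\ell:E\to\mathbb R$ such that $c=\sum_kt_ke_k$ on $E$ and*
$$\sum_kf_kt_k\ne0\ \text{ almost everywhere on }E,\quad\text{for every nonzero }(f_k)\in\mathcal R^\ell.\tag{4}$$

**Proof.** Fix a set of positive measure. Consider all representations $c=\sum_{k\le\ell}t_ke_k$ that are valid on some subset $E$ of it of positive measure. The standard basis gives one with $\ell=J$. Choose one with $\ell$ minimal.

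Suppose that $\sum_kf_kt_k=0$ on a subset of $E$ of positive measure, with $f_\ell\neq0$, say. Almost everywhere on that subset,
$$c=\sum_{k<\ell}\frac{t_k}{f_\ell}\,(f_\ell e_k-f_ke_\ell).$$
This contradicts minimality, so (4) holds.

Hence every set of positive measure contains a set of the required kind. A maximal disjoint family of such sets is countable and covers $\Omega$ up to a null set. ∎

**Lemma 4.3.** *Suppose that $\det[S_L(x_i,x_j)]$ vanishes on a subset of $\Omega^n$ of positive measure. Then there are operators $L_1,\dots,L_n$ of order at most $m$, with coefficients in $\mathcal R$, such that*
$$\det[S_{L_i}(x_i,x_j)]_{i,j\le n}\equiv0\quad\text{on }X_n .\tag{5}$$
*Moreover, there are points $\xi_i\in\Omega$, outside any prescribed null set, at which the coefficients of $L_i$ are analytic and agree with those of $L$.*

**Proof.** The determinant vanishes on a set of positive measure in some product $E_1\times\dots\times E_n$ of sets from Lemma 4.2. Write $L=\sum_kt^i_kD^i_k$ on $E_i$, where $D^i_k$ has coefficients in $\mathcal R$. By linearity in the rows, the determinant equals
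$$\sum_{k_1,\dots,k_n}t^1_{k_1}(x_1)\cdots t^n_{k_n}(x_n)\,H_{k_1\dots k_n}(x),\qquad H_{k_1\dots k_n}(x)=\det\big[S_{D^i_{k_i}}(x_i,x_j)\big].$$
Each $H_{k_1\dots k_n}$ is analytic on $X_n$. As a function of one node, with the others fixed, it belongs to $\mathcal R$.

Suppose that one of these functions is not identically zero. For $0\le j\le n$ put
$$G^{j}_{k_{j+1}\dots k_n}=\sum_{k_1,\dots,k_j}t^1_{k_1}(x_1)\cdots t^j_{k_j}(x_j)\,H_{k_1\dots k_n}.$$
We claim that at almost every point of $\prod_iE_i$, some $G^j_{k_{j+1}\dots k_n}$ is nonzero. For $j=0$ this follows from analyticity.

Assume the claim for some $j<n$, and fix all nodes except $x_{j+1}$. For almost every such choice, the $G^j$ are elements of $\mathcal R$ in the variable $x_{j+1}$, and they are not all zero. By (4), some $G^{j+1}$ is then nonzero for almost every $x_{j+1}\in E_{j+1}$. Fubini's theorem gives the claim for $j+1$.

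For $j=n$ the claim contradicts the hypothesis. Hence all $H_{k_1\dots k_n}$ vanish identically. Choose $\xi_i\in E_i$ outside the prescribed null set and the centers, and put $L_i=\sum_kt^i_k(\xi_i)D^i_k$. Linearity in the rows gives (5). ∎

Next we need a way to separate the terms of an identity such as (5). For Gaussians we use a standard fact:

> **(E)** Exponentials of polynomials whose pairwise differences are nonconstant are linearly independent over the polynomials.

For the other kernels we use their branching. Let $\tilde g$ be the continuation of $g$ once around the origin. Thus $\tilde g=e^{2\pi i s}g$ if $g(t)=t^s$, and $\tilde g=g+2\pi i$ if $g=\log$.

**Lemma 4.4.** *Let $\phi$ belong to (MQ) or (S). Let $q_1,\dots,q_b$ be distinct polynomials on $\mathbb C^{nd}$, each of the form $q(x_i-x_j)$ with $i<j$, or $q(x_i-y)$ with $y\in\mathbb R^d$. Let $G(x,T_1,\dots,T_b)$ be a polynomial in $T$ whose coefficients are holomorphic on $Z=\{q_1\cdots q_b\ne0\}$. Suppose that*
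$$G\big(x,g(q_1(x)),\dots,g(q_b(x))\big)=0$$
*on a real ball on which all $q_a$ are positive. Then the identity remains true when $g$ is replaced by $\tilde g$ in any subset of the $b$ arguments.*

**Proof.** The $q_a$ are square-free and pairwise coprime. Indeed, $q$ is irreducible except in two cases. It has the factors $z\pm i\sqrt\kappa$ for (MQ) with $d=1$, and $z_1\pm iz_2$ for (S) with $d=2$. In every case, different pairs of nodes and different real centers give non-proportional factors.

Hence $\{q_a=0\}$ contains a point at which $dq_a\neq0$ and no other $q_{a'}$ vanishes. Take a small transversal circle around this point. Since $Z$ is connected, we can join the circle to the ball by a path in $Z$. Along the resulting loop, $q_a$ has winding number one and the other polynomials have winding number zero. Continue the identity analytically along the loops of the chosen arguments. ∎

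The *jump at $q_a$* of such an expression is its value with $\tilde g(q_a)$ minus its value with $g(q_a)$. By the lemma, if an expression vanishes, then so do its iterated jumps at distinct $q_a$.

Each derivative $\partial^\alpha\phi$ is affine in $g(q)$, with coefficients holomorphic where $q\ne0$. Since continuation commutes with differentiation, its jump is $\omega\,\partial^\alpha\phi^\sharp$. Here $\omega\neq0$ depends only on the kernel.

**Corollary 4.5.** *Let $D_1,\dots,D_M$ have constant coefficients. If $\sum_l(D_l\phi)(\cdot-y_l)$ agrees with a polynomial on a set of positive measure, then $D_l\phi^\sharp\equiv0$ for every $l$.*

**Proof.** The difference of the two functions is the zero element of $\mathcal R$. Apply (E), or take the jump at $q(\cdot-y_l)$. ∎

The next lemma takes the place of the dominant permutation of Nguyen and Hein. Indices are read modulo $n$.

**Lemma 4.6.** *If $n\ge3$ and (5) holds, then the functions $P_i=P_{L_i}$ satisfy*
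$$\prod_{i=1}^nP_i(x_i,x_{i+1})+\prod_{i=1}^nP_{i+1}(x_{i+1},x_i)\equiv0\quad\text{on }X_n.\tag{6}$$

**Proof.** Expand (5) as a sum over permutations $\pi$. Say that $\pi$ *uses* the edge $\{i,j\}$ if $\pi(i)=j$ or $\pi(j)=i$. A term has $n$ factors. So a permutation that uses all $n$ edges $\{i,i+1\}$ uses each exactly once and has no other factor. It is therefore one of the rotations $i\mapsto i\pm1$. These two have the same sign.

For (MQ) and (S), the quantity $g(q(x_i-x_j))$ occurs only in the entries $(i,j)$ and $(j,i)$. This is because the coefficients of the $L_i$ and the functions $u_k,w_k$ involve only fixed centers. Take the jumps at all $n$ polynomials $q(x_i-x_{i+1})$. Every term that misses an edge of the cycle disappears. The two rotations give $\pm\omega^n$ times the left side of (6). Thus (6) holds on a ball, and hence on $X_n$.

For (G), expand each entry further as in (3). Every resulting term is a polynomial times the exponential of a quadratic polynomial. A mixed term $2\varepsilon^2x_i\cdot x_j$, $i\neq j$, enters the exponent only through a factor $\phi(x_i-x_j)$. By (E), the terms whose exponent has mixed part $2\varepsilon^2\sum_ix_i\cdot x_{i+1}$ sum to zero. Their sum is, up to sign, the left side of (6). ∎

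**Lemma 4.7.** *Let $n\geq3$, and let $P_1,\dots,P_n$ be nonzero analytic functions on $X_2$ that satisfy (6). Then $n$ is odd. Moreover, on a dense open set $V\subseteq\mathbb R^d$ there is an analytic function $\theta$ without zeros such that*
$$P_1(x,y)/\theta(x)=-P_1(y,x)/\theta(y)\qquad\text{for }(x,y)\in X_2\cap V^2.\tag{7}$$

**Proof.** Put $\rho_i(x,y)=P_i(x,y)/P_{i+1}(y,x)$, so that $\prod_i\rho_i(x_i,x_{i+1})=-1$. Choose $(\eta_1,\dots,\eta_n)\in X_n$ at which all $2n$ factors in (6) are nonzero. Set
$$\rho_i^0=\rho_i(\eta_i,\eta_{i+1}),\qquad\theta_i(x)=\rho_i(x,\eta_{i+1})/\rho_i^0 .$$
Varying only the $i$th node gives $\rho_{i-1}(\eta_{i-1},x)=\rho^0_{i-1}/\theta_i(x)$.

Now vary the nodes $i$ and $i+1$. Since $n\ge3$, only $\rho_i$ depends on both, and we obtain
$$\rho_i(x,y)=\rho_i^0\,\theta_i(x)/\theta_{i+1}(y).$$
After clearing denominators, this identity extends by analyticity. So the functions $R_i(x,y)=P_i(x,y)/\theta_i(x)$ satisfy
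$$R_i(x,y)=\rho_i^0R_{i+1}(y,x)$$
on a dense open set.

Apply this relation $n$ times and use $\prod_i\rho^0_i=-1$. For even $n$ we get $R_1=-R_1$, which is impossible. For odd $n$ we get $R_1(x,y)=-R_1(y,x)$. By continuity this is (7), with $\theta=\theta_1$. ∎

**Lemma 4.8.** *Let $D=\sum_{|\alpha|\le m} e_\alpha\partial^\alpha$ have coefficients in $\mathcal R$. If $D$ is regular at some point where its coefficients are analytic, then $P_1=P_D$ does not satisfy (7).*

**Proof.** Suppose that it does, and remove the centers from $V$. Since regularity is an open condition, $D$ is regular at some $\xi\in V$.

For (G) and (MQ), setting $x=y=\xi$ in (7) gives $(D_\xi\phi)(0)=0$. This settles (G) and the first alternative for (MQ).

For (S), let $\psi$ be the principal part of $D_\xi$ applied to $|z|^\gamma$. Since $m$ is even, $\psi$ is an even function. Put $x=\xi$ and $y=\xi-\tau v$ in (7), divide by $\tau^{\gamma-m}$, and let $\tau\downarrow0$. By (2) we get $\psi(v)=-\psi(-v)$. Thus $\psi\equiv0$, contrary to regularity.

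It remains to treat (MQ) with $m$ even and nonzero principal part. Put
$$R(x,y)=q(x-y)^{m-\beta}P_D(x,y)/\theta(x).$$
For $x\in V$ this is a polynomial in $y$ of degree at most $2m$. By (7) the same holds with the variables exchanged. By interpolation, $R$ is the restriction of a polynomial in $(x,y)$, and this polynomial is skew-symmetric.

Fix $z\in\mathbb C^d$ with $q(z)=0$. By (1), for $x\in V$,
$$R(x,x-z)=\frac{C}{\theta(x)}\sum_{|\alpha|=m}e_\alpha(x)z^\alpha,\qquad C\neq0 .$$
The right side is even in $z$. Hence $R(x,x-z)=R(x,x+z)$ on $V$, and therefore on $\mathbb C^d$. The polynomial $\chi(x)=R(x,x-z)$ thus satisfies
$$\chi(x)=R(x,x+z)=-R(x+z,x)=-\chi(x+z).$$
Comparing the terms of highest degree gives $\chi=0$. So the principal symbol of $D_\xi$ vanishes on $\{q=0\}$. As in Lemma 3.3 it is zero, a contradiction. ∎

**Proof of Proposition 4.1.** Suppose that the determinant vanishes on a set of positive measure. Apply Lemma 4.3 with points $\xi_i$ at which $L_{\xi_i}\phi^\sharp\not\equiv0$ and, if $n$ is odd, $L$ is regular. Then no $P_{L_i}$ vanishes identically. By Lemmas 4.6 and 4.7, $n$ is odd and $P_{L_1}$ satisfies (7). But $L_1$ is then regular at $\xi_1$, which contradicts Lemma 4.8. ∎

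**Proof of Theorem 3.5.** Suppose that a boundary mode satisfies $Lu_0=0$ on a set $E$ of positive measure. Its coefficient vector, extended by $\lambda=0$, lies in $\ker K_N$ whenever all interior nodes lie in $E$. So (U) is necessary.

Now assume (U). We first show that $K_r$ is invertible almost everywhere. Let $v_1,\dots,v_r$ be the boundary modes given by a basis of $\ker K_0$. By (U), every nontrivial combination of the $Lv_k$ is nonzero almost everywhere.

Take also a basis of the left null space of $K_0$. Pair each basis vector with the last $M+Q$ entries of the column of an interior node $x$. This gives functions $f_1,\dots,f_r$ of $x$. A nontrivial combination of them has the form
$$\sum_l\zeta_l(B_l\phi)(y_l-x)+p(x),\qquad(\zeta,p)\neq0 .$$
By Corollary 4.5, the evenness of $\phi$ and $\phi^\sharp$, and Assumptions 3.2, it is nonzero almost everywhere.

Consider the $r\times r$ matrices $U=[Lv_k(x_i)]$ and $W=[f_k(x_j)]$. Laplace expansion, induction and Fubini's theorem show that both are invertible for almost all $(x_1,\dots,x_r)$. Complete the two bases so that $K_0$ becomes $\operatorname{diag}(I,0)$. Then $K_r$ becomes
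$$\begin{pmatrix}*&*&U\\ *&I&0\\ W&0&0\end{pmatrix},$$
whose determinant is $\pm\det U\det W$.

Fix $r$ nodes for which $K_r$ is invertible. Let $u$ be the vector of the trial functions that index the columns of $K_r$. Let $w(y)$ be the column that a further node $y$ contributes to the rows of $K_r$. The entries of $u$ and $w$ belong to $\mathcal R$. The Schur complement of $K_r$ in $K_N$ has the entries
$$(L_{x_i}\phi)(x_i-x_j)-(Lu)(x_i)^TK_r^{-1}w(x_j),\qquad r<i,j\le N .$$
They have the form (3). By Proposition 4.1 with $n=N-r$, the Schur complement is invertible for almost all remaining nodes. Fubini's theorem completes the proof. ∎

**Proof of Corollary 3.6.** In part 1 there are no boundary modes. In the other parts, let a boundary mode $u_0=\sum_l\mu_l\phi(\cdot-y_l)+p$ satisfy $Lu_0=0$ on a set of positive measure. By analyticity and continuity, $Lu_0=0$ on $O$, where $O=\mathbb R^d$ in part 2. It suffices to show $\mu=0$, since then $u_0=p$ contradicts the hypothesis on $\Pi$.

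In part 2 this follows from Corollary 4.5.

In part 3 we use that solutions of a homogeneous elliptic equation with analytic coefficients are analytic (Hörmander, 1963, Theorem 7.5.1). A kernel in (S) is not analytic at the origin, so $\mu=0$.

In part 4, fix one set $E$ from Lemma 4.2 and write $L=\sum_kt_kD_k$ on $E$. By (4), $D_ku_0\equiv0$ for every $k$. We claim that
$$\mu_l\,D_k[\phi(\cdot-y_l)]\equiv0\quad\text{for all }k,l .$$
For (MQ), let the finite set consist of the centers of the coefficients of the $D_k$. The claim follows by taking the jump at $q(\cdot-y_l)$.

For (G), these coefficients are sums of polynomials times $\exp(-j\varepsilon^2|x|^2+2\varepsilon^2v\cdot x)$, with $v$ in a finite set $F$. Let the finite set be $F-F$. Then $F,F+y_1,\dots,F+y_M$ are disjoint, and the claim follows from (E).

Hence $\mu_lL[\phi(\cdot-y_l)]$ vanishes on $E$, and so on $O$. Evaluating at $y_l$ gives $\mu_l=0$. ∎

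## 5. Relaxing the Condition on the Kernel

The inverse quadratic $(\kappa+|z|^2)^{-1}$ and its powers have no branch locus, so all their jumps vanish. Their poles can be used instead.

**Theorem 5.1.** *Let $\phi=\phi^\sharp=(\kappa+|z|^2)^\beta$, where $\kappa>0$ and $\beta$ is a negative integer. Call $L$ regular at $x$ if $m$ is even and the principal part of $L_x$ is nonzero. Suppose that all $B_l$ and almost all $L_x$ are nonzero. Then Theorem 3.5 and parts 1 and 2 of Corollary 3.6 hold for $\phi$.*

**Proof.** Let $\mathcal R$ be generated by the polynomials and the functions $1/q(\cdot-y)$. Lemmas 4.2, 4.3 and 4.7 and formula (1) hold unchanged.

By (1), if $D\neq0$ has constant coefficients, then $D\phi$ has a pole along every component of $\{q=0\}$. (This set is irreducible for $d\ge2$ and consists of two nonzero points for $d=1$.) The quadrics of different centers have no common component, so Corollary 4.5 holds too.

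It remains to replace Proposition 4.1. It suffices to prove its conclusion for $n=2$, and for $n=3$ when $L$ is regular almost everywhere. Starting from $K_r$, we can then add the nodes in groups of two, with one group of three if $N-r$ is odd.

Suppose that the conclusion fails, and obtain (5) from Lemma 4.3 with all $L_i\ne0$. The entries $S_{ij}=S_{L_i}(x_i,x_j)$ are rational functions. Let $\Gamma$ be a component of $\{q(x_1-x_2)=0\}$. A nonzero rational function of a single node has neither a zero nor a pole along $\Gamma$. By (1), $S_{12}$ and $S_{21}$ have poles along $\Gamma$, and no other entry has one. For $n=2$ this contradicts $S_{12}S_{21}=S_{11}S_{22}$.

Let $n=3$. Unless $S_{33}\equiv0$, the term $S_{12}S_{21}S_{33}$ has a pole of higher order along $\Gamma$ than every other term of the determinant. So $S_{33}\equiv0$, and likewise $S_{11}\equiv S_{22}\equiv0$.

Now (5) is the identity (6) for the functions $S_{L_i}$. By Lemma 4.7, $S_{L_1}$ satisfies (7), and the function $\theta$ constructed there is rational. Let $\sigma(x,z)$ be the principal symbol of $L_1$ divided by $\theta(x)$. Multiply (7) by $q(x-y)^{m-\beta}$ and restrict to $q(x-y)=0$. Since $m$ is even, this gives
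$$\sigma(x,z)=-\sigma(x-z,z)\qquad\text{whenever }q(z)=0 .$$
For generic $x$, the rational function $t\mapsto\sigma(x+tz,z)$ has period two and is therefore constant. It changes sign under $t\mapsto t+1$, so it is zero. Hence the principal part of $L_1$ vanishes identically, which contradicts regularity at $\xi_1$. ∎

## 6. Discussion

For the standard globally supported kernels, the singular configurations of Hon and Schaback are exceptional for general linear equations. Under the hypotheses of Theorem 3.5, singularity on a set of positive measure has a single cause: a trial function built without the interior nodes meets the homogeneous discrete boundary and moment conditions, and solves the homogeneous equation on part of the domain.

We have not decided the case $N=r+2$ for the kernels of Section 2, and we have treated only scalar equations. For systems, more than two permutations survive in Lemma 4.6. Finally, our argument is qualitative, like that of Nguyen and Hein. It gives no lower bound on the smallest singular value of $K_N$ and no convergence rate.

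## References

Cavoretto, R., Dell'Accio, F., De Rossi, A., Sommariva, A., and Vianello, M. Nonsingularity of unsymmetric Kansa matrices: random collocation by MultiQuadrics and Inverse MultiQuadrics. arXiv:2403.18017, 2024.

Cheung, K.-C., Ling, L., and Schaback, R. $H^2$-convergence of least-squares kernel collocation methods. arXiv:1801.00629, 2018.

Dell'Accio, F., Sommariva, A., and Vianello, M. Unisolvence of random Kansa collocation by Thin-Plate Splines for the Poisson equation. arXiv:2403.06646, 2024.

Fasshauer, G. E. *Meshfree Approximation Methods with MATLAB*. World Scientific, 2007.

Hon, Y. C. and Schaback, R. On unsymmetric collocation by radial basis functions. *Applied Mathematics and Computation*, 119:177–186, 2001.

Hörmander, L. *Linear Partial Differential Operators*. Springer, 1963.

Kansa, E. J. Multiquadrics: a scattered data approximation scheme with applications to computational fluid-dynamics, II. *Computers and Mathematics with Applications*, 19:147–161, 1990.

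Ling, L., Opfer, R., and Schaback, R. Results on meshless collocation techniques. *Engineering Analysis with Boundary Elements*, 30:247–253, 2006.

Micchelli, C. A. Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constructive Approximation*, 2:11–22, 1986.

Mityagin, B. The zero set of a real analytic function. arXiv:1512.07276, 2015.

Mohammadi, M., Sommariva, A., and Vianello, M. Unisolvence of Kansa collocation for elliptic equations by polyharmonic splines with random fictitious centers. arXiv:2410.03279, 2024.

Mohammadi, M., Sommariva, A., and Vianello, M. Unisolvence of randomized MultiQuadric Kansa collocation for convection-diffusion with mixed boundary conditions. arXiv:2503.00963, 2025.

Nguyen, Q. and Hein, M. The loss surface of deep and wide neural networks. *ICML*, 2017.

Sommariva, A. and Vianello, M. Unisolvence of unsymmetric random Kansa collocation by Gaussians and other analytic RBF vanishing at infinity. arXiv:2405.18550, 2024.

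Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.
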